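# On the complexity of the nadir point in linear multicriteria programming

Claude

*Autonomous unpublished manuscript*

We study the least value of a criterion over the efficient set of a linear program with $k\ge 3$ criteria on a polytope. With the criteria scaled to $[0,1]$, it is strongly NP-hard to tell whether this value is 0 or 1, already for $k=3$. If the value is attained at a point with trade-off at most $M\ge1$, then accuracy $\varepsilon\le 1/3$ is reached by solving $(O(M/\varepsilon))^{(k-2)/2}$ convex subproblems. Among scalarization methods, this is optimal up to the absolute constant in the base. Under the strong exponential time hypothesis, no algorithm improves the exponent for any fixed $k$. The problem is equivalent to linear bilevel programming with $k-2$ leader variables.

nadir point; multiobjective programming; bilevel programming; computational complexity

## 1. Introduction

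Consider the linear multicriteria programming problem

$$\max\ Cx\ \text{ s.t. }\ x\in P, \tag{1.1}$$

where $P\subset R^n$ is a nonempty polytope given by linear inequalities and $C$ has rows $c_1^T,\dots,c_k^T$. Its efficient set $E(P)$ consists of the points at which no criterion can be raised without lowering another. Linear optimization over the efficient set is the problem

$$\max\ d^Tx\ \text{ s.t. }\ x\in E(P). \tag{1.2}$$

Its best known special case, and our main subject, is the *nadir problem*

$$\nu=\min\ c_k^Tx\ \text{ s.t. }\ x\in E(P). \tag{1.3}$$

The $k$ values obtained by putting each criterion last form the nadir point. It gives the ranges within which a decision maker can choose.

We also consider the linear bilevel programming problem

$$\max\ {d^1}^Tx^1+{d^2}^Tx^2,\ \text{ where } x^2 \text{ solves }\ \max_{x^2}\{g^Tx^2\mid A_1x^1+A_2x^2\le b\}. \tag{1.4}$$

The leader controls $x^1\in R^r$, and the follower's ties are broken in the leader's favour. We assume that the constraints define a nonempty polytope. All statements about running time refer to rational data.

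Fülöp [9] transformed (1.2) and (1.4) into each other, using $r+2$ criteria for $r$ leader variables, and concluded that (1.2) is NP-hard. This leaves (1.3) open, since there the objective is tied to the criteria. For $k=2$, two linear programs give $\nu$. For $k\ge3$, the customary estimate comes from the *payoff table*: it is the least value of $c_k^Tx$ among $k$ efficient points maximizing the individual criteria. Isermann and Steuer [13] found that it is often far from $\nu$. Exact methods are known [1,6], but they have no polynomial bound. Recently, (1.4) was shown to be NP-hard for $r=1$; see Sugishita and Carvalho [19] and the independent work cited there. For (1.3) with fixed $k$, we have found neither a hardness result nor a bound on the work needed for a given accuracy.

Two definitions are needed to state our results. Let $C'$ consist of the first $k-1$ rows of $C$, and let $e$ be a vector of ones. An instance is *normalized* if $CP\subseteq[0,1]^k$, which can be arranged by shifting and scaling the criteria. A point $x^*\in E(P)$ has *trade-off at most $M$* if it maximizes

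$$c_k^Tx+u^TC'x\ \text{ over } P\quad\text{for some } u\ge0 \text{ with } e^Tu\le M. \tag{1.5}$$

By the minimax theorem, this means that a gain of $\delta>0$ in the last criterion costs at least $\delta/M$ in some other one. This is Geoffrion's bound [11] for the last criterion. A normalized instance is *$M$-conditioned* if $\nu$ is attained at a point with trade-off at most $M$. Every efficient point maximizes a strictly positive combination of the criteria [7], so every normalized instance is $M$-conditioned for some $M$.

In Section 2, we show that (1.3) with $r+2$ criteria, (1.2) with $r+1$ criteria and (1.4) with $r$ leader variables are equivalent. Together with [19], this already makes the exact nadir problem NP-hard for three criteria. The remaining sections determine the cost of approximating it.

In Section 3, we find $\nu$ within $\varepsilon$ for $M$-conditioned instances by solving at most

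$$(450M/\varepsilon)^{(k-2)/2}$$

convex quadratic programs and as many linear programs. In Section 4, we prove that every method which accesses $P$ only by maximizing functions over it needs at least $\frac13\big(M/(650\varepsilon)\big)^{(k-2)/2}$ such calls. Both bounds hold for all $k\ge3$, $M\ge1$ and $0<\varepsilon\le1/3$.

Section 5 deals with arbitrary algorithms. For three criteria, it is strongly NP-hard to decide whether the payoff table estimate is exact or wrong by the whole range of the criterion. Under the strong exponential time hypothesis (SETH), the exponent $(k-2)/2$ is optimal for every fixed $k\ge3$. Under the same hypothesis, $r/2$ is also the optimal exponent for the approximate versions of (1.2) and (1.4) stated in Section 3.

## 2. A bilevel reformulation of the nadir problem

Let $E'(P)$ be the efficient set for the criteria $C'$. Let $E^*(P)$ consist of those $x\in E'(P)$ that maximize the last criterion over $\{x'\in P\mid C'x'=C'x\}$. The following observation is essentially that of [6].

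**Lemma 2.1:** *We have $E^*(P)\subseteq E(P)$ and $\nu=\min\{c_k^Tx\mid x\in E^*(P)\}$.*

**Proof:** If $x\in E^*(P)$, $x'\in P$ and $Cx'\ge Cx$, then $C'x'=C'x$, and hence $Cx'=Cx$. Thus $x$ is efficient. Given $x^*\in E(P)$, choose $x\in E^*(P)$ with $C'x\ge C'x^*$. Then $c_k^Tx\le c_k^Tx^*$, since otherwise $x$ dominates $x^*$. ∎

Given (1.4), let $P$ be the polytope of its constraints and let $\varphi(x^1)$ be the follower's optimal value. Let $\Lambda\ge1$ be such that, at every point of its domain, the concave function $\varphi$ has a supergradient with entries in $(-\Lambda,\Lambda)$. If $u$ is an optimal basic solution of the follower's dual, then $-A_1^Tu$ is a supergradient. Cramer's rule therefore gives such a $\Lambda$ in polynomial time.

Put $a_0=-\Lambda e$ and $a_i=a_0+2r\Lambda e_i$ for $i=1,\dots,r$, where $e_i$ is the $i$th unit vector. Define the criteria

$$g^Tx^2+a_i^Tx^1,\qquad i=0,\dots,r. \tag{2.1}$$

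These are one fewer than in [9]. Löhne [16] obtained the same saving by passing to a general ordering cone.

**Lemma 2.2:** *The efficient set of $P$ for the criteria (2.1) is the feasible set of (1.4).*

**Proof:** If $\bar x^2$ is not an optimal response to $\bar x^1$, a better response raises all the criteria. If it is optimal, let $-a$ be a supergradient of $\varphi$ at $\bar x^1$ with entries in $(-\Lambda,\Lambda)$. Then $(\bar x^1,\bar x^2)$ maximizes $g^Tx^2+a^Tx^1$ over $P$. Since $a$ is interior to the simplex with vertices $a_0,\dots,a_r$, this function is a strictly positive combination of the criteria. ∎

We shall use [19, Lemma 6]. Given a matrix $A$ and a list of linear objectives, it yields in polynomial time one objective whose maximizers over $\{x\mid Ax\le b\}$ are the lexicographic maximizers of the list, for all $b$ simultaneously. Our followers may therefore optimize lexicographically.

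**Proposition 2.1:** *For $r\ge1$, the following problems can be transformed into each other in polynomial time, with the optimal value preserved up to sign:*

*(a) problem (1.4) with $r$ leader variables;*

*(b) problem (1.2) with $r+1$ criteria;*

*(c) problem (1.3) with $r+2$ criteria.*

**Proof:** Lemma 2.2 transforms (a) into (b).

To transform (a) into (c), let the follower maximize first $g^Tx^2$ and then ${d^2}^Tx^2$. The optimal value of (1.4) is unchanged, and all optimal responses to a given $x^1$ now have the same value for the leader. Take as $C'$ the criteria (2.1) of the modified problem, and take the negative of the leader's objective as the last criterion. The vector $C'x$ determines $x^1$ and the follower's objective value. Thus $E^*(P)=E'(P)$, and Lemmas 2.1 and 2.2 show that $-\nu$ is the optimal value of (1.4).

To transform (b) into (a), let the leader choose $t\in R^r$ with $t_i\ge\min_{x\in P}c_i^Tx$. The follower chooses $x\in P$ with $c_i^Tx\ge t_i$ for $i\le r$, maximizing first $c_{r+1}^Tx$ and then $\sum_{i\le r}c_i^Tx$. Every optimal response is efficient for these $r+1$ criteria. Conversely, every efficient $x$ is an optimal response to $t_i=c_i^Tx$. The leader maximizes $d^Tx$.

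For (c), append $c_{r+2}^Tx$ to the follower's list and let the leader maximize $-c_{r+2}^Tx$. The optimal responses, taken over all $t$, form exactly $E^*(P)$, and Lemma 2.1 applies. ∎

## 3. An approximation algorithm

We use the nearest point construction of Dudley [4] and of Bronshteyn and Ivanov [2]. Placing the points on a simplex keeps the constants independent of the dimension. Related approximations of efficient sets are studied in [3].

Let $r\ge1$ and $p=r+1$. Let $Z\subseteq[0,1]^p$ be a nonempty polytope and $L$ a positive integer. Define

$$G=\{z\in R^p\mid z\ge0,\ e^Tz=2p,\ Lz \text{ is integral}\}.$$

Since $p\le2r$,

$$|G|=\binom{2pL+r}{r}\le\big(3(4L+1)\big)^r. \tag{3.1}$$

For $z\in G$, let $a(z)$ be the point of $D=Z-R^p_+$ nearest to $z$ in the Euclidean norm, and put $w(z)=z-a(z)$. Then $a(z)$ maximizes $w(z)^Ta$ over $D$, which forces $w(z)\ge0$. Since $a(z)\le e$, we also have $e^Tw(z)\ge p$.

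**Lemma 3.1:** *Let $\bar u\ge0$ with $e^T\bar u=1$, and let $a^*$ maximize $\bar u^Ta$ over $Z$. Then some $z\in G$ satisfies*

$$\bar u^T(a^*-a(z))\le\frac1{4L^2}\qquad\text{and}\qquad w(z)^T(a(z)-a^*)\le\frac p{4L^2}.$$

**Proof:** Put $\lambda=2p-e^Ta^*\ge p$ and $z^*=a^*+\lambda\bar u$. Then $z^*\ge0$ and $e^Tz^*=2p$. Round the entries of $Lz^*$ up or down while preserving their sum. This gives $z\in G$ with $\|z-z^*\|^2\le p/L^2$. Writing $a=a(z)$ and $w=w(z)$, we have

$$\lambda\bar u^T(a^*-a)+w^T(a-a^*)=(z^*-z)^T(a^*-a)-\|a^*-a\|^2\le\tfrac14\|z^*-z\|^2\le\frac p{4L^2}.$$

Both terms on the left are nonnegative, and $\lambda\ge p$. ∎

Now let (1.1) be normalized, with $k=r+2$, and take $Z=C'P$. For each $z\in G$, solve the convex quadratic program

$$\min_{x,a}\ \|z-a\|^2\ \text{ s.t. }\ a\le C'x,\ x\in P. \tag{3.2}$$

With an optimal $x_z$, solve the linear program

$$\max\ e^TCx\ \text{ s.t. }\ Cx\ge Cx_z,\ x\in P. \tag{3.3}$$

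Any optimal solution $\hat x_z$ of (3.3) is efficient [5], and $C'\hat x_z\ge a(z)$. The algorithm returns a point $\hat x$ with the least last criterion among the $\hat x_z$.

**Proposition 3.1:** *If $x^*\in E(P)$ has trade-off at most $M$, then*

$$\nu\le c_k^T\hat x\le c_k^Tx^*+\frac M{4L^2}.$$

**Proof:** The first inequality holds because $\hat x$ is efficient. Let $u$ be as in (1.5). If $u=0$, then $x^*$ maximizes the last criterion and the second inequality is clear. Otherwise put $\bar u=u/e^Tu$, and take $a^*$ and $z$ as in Lemma 3.1. By (1.5),

$$c_k^T\hat x_z-c_k^Tx^*\le u^T(C'x^*-C'\hat x_z)\le u^T(a^*-a(z))\le\frac M{4L^2}.\qquad∎$$

Note that the algorithm does not use $M$. For three criteria, it processes $4L+1$ points.

**Corollary 3.1:** *Let $k\ge3$ and $0<\varepsilon\le1\le M$. For an $M$-conditioned instance, an efficient $\hat x$ with $c_k^T\hat x\le\nu+\varepsilon$ is obtained from at most $(450M/\varepsilon)^{(k-2)/2}$ pairs of problems (3.2)-(3.3). Each pair is solvable in polynomial time.*

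**Proof:** Take $L=\lceil\sqrt{M/(4\varepsilon)}\,\rceil$. Then $4L+1\le7\sqrt{M/\varepsilon}$, and (3.1) gives the bound. Convex quadratic programs are solvable exactly in polynomial time [15]. ∎

The second inequality of Lemma 3.1 serves for the other two problems. Call $x\in P$ *$\eta$-efficient* if no point of $P$ is better by more than $\eta$ in every criterion.

**Proposition 3.2:** *Let (1.2) be normalized, with $r+1\ge2$ criteria, and let $0<\eta\le1$. At most $(450/\eta)^{r/2}$ convex quadratic programs and as many linear programs yield an $\eta$-efficient point whose objective value is at least the optimal value of (1.2).*

**Proof:** Take $Z=CP$ and $L=\lceil\sqrt{1/(4\eta)}\,\rceil$. For each $z\in G$, compute $a(z)$ and solve

$$\max\ d^Tx\ \text{ s.t. }\ x\in P,\quad w(z)^T(a(z)-Cx)\le\eta\,e^Tw(z).$$

Every feasible point of this program is $\eta$-efficient, since $a(z)$ maximizes $w(z)^Ta$ over $D$. An optimal solution $x^*$ of (1.2) maximizes a positive combination of the criteria. By Lemma 3.1 with $a^*=Cx^*$, it is feasible for one of the programs. Return the best solution found. ∎

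**Corollary 3.2:** *Suppose that $x^1\in[0,1]^r$ and $g^Tx^2\in[0,1]$ on the constraint polytope of (1.4). Let $\Lambda$ be given as in Section 2, and let $0<\eta\le1$. At most $(1800r\Lambda/\eta)^{r/2}$ convex quadratic programs and as many linear programs yield a point of the polytope with $g^Tx^2\ge\varphi(x^1)-\eta$ whose value for the leader is at least the optimal value of (1.4).*

**Proof:** Each criterion (2.1) varies by at most $4r\Lambda$. Divide the criteria by this number, shift them into $[0,1]$, and apply Proposition 3.2 with $\eta/(4r\Lambda)$. Improving the follower's objective raises all the criteria (2.1) by the same amount, so the point found has the required accuracy. Lemma 2.2 gives the claim about its value. ∎

## 4. A lower bound for scalarization methods

All our hard instances have the same form. Let $k=r+2\ge3$, and write criterion vectors as $(t,s,y)\in R^r\times R\times R$. For a finite nonempty $T\subset[0,1]^r$ and $\tau\in T$, put

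$$Z(T)=\operatorname{conv}\{(\tau',1-\|\tau'\|^2/r)\mid\tau'\in T\},$$

$$\ell_\tau(t,s)=1+\|\tau\|^2/r-s-2\tau^Tt/r.$$

By concavity, $s\le1-\|t\|^2/r$ on $Z(T)$. Hence

$$\ell_\tau(t,s)\ge\|t-\tau\|^2/r\quad\text{on } Z(T), \tag{4.1}$$

with equality at the generating points.

**Lemma 4.1:** *Suppose that $CP\subseteq Z(T)\times[0,1]$ contains the point $(\tau,1-\|\tau\|^2/r,0)$, where $\tau\in T$. Suppose also that $y\le H\ell_\tau(t,s)$ on $CP$ for some $H>0$. Then $\nu=0$, and the instance is $3H$-conditioned.*

**Proof:** The function $\ell_\tau$ vanishes at the given point and is nonincreasing in each variable. A vector of $CP$ that is at least as large in every entry therefore has $\ell_\tau\le0$. By (4.1), it has $t=\tau$ and $\ell_\tau=0$, and then $y=0$. So it is the given point, which is thus nondominated, and $\nu=0$. This point maximizes $y+Hs+2H\tau^Tt/r$ over $CP$. The weights of $s$ and $t$ are nonnegative and sum to at most $3H$. ∎

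A *scalarization method* obtains information on $P$ only through calls of the following kind. It submits an upper semicontinuous function $f:R^n\to R\cup\{-\infty\}$ and receives the lexicographically largest maximizer of $f$ on $P$. The functions may be chosen adaptively and at random, and they need not be concave. Weighted sums, bounds on criteria, reference point problems, (3.2) and (3.3) are all of this kind. The proof below is a hiding argument of the type introduced in [18].

**Proposition 4.1:** *Let $k\ge3$, $M\ge1$ and $0<\varepsilon\le1/3$. Suppose that, on every $M$-conditioned instance with $k$ criteria, a scalarization method makes at most $q$ calls and returns a number within $\varepsilon$ of $\nu$ with probability at least $2/3$. Then*

$$q\ge\frac13\Big(\frac M{650\,\varepsilon}\Big)^{(k-2)/2}.$$

**Proof:** Put $\rho^2=9\varepsilon r/M$. Let $T$ be a maximal subset of $[0,1]^r$ with pairwise distances at least $2\rho$. The balls of radius $2\rho$ about its points cover the cube, and the unit ball has volume at most $(18/r)^{r/2}$. Therefore $|T|\ge\big(M/(648\varepsilon)\big)^{r/2}$.

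Let $C$ be the identity matrix, and consider

$$P_*=Z(T)\times[0,3\varepsilon],\qquad P_\tau=\{(t,s,y)\in P_*\mid y\le(M/3)\ell_\tau(t,s)\},\quad\tau\in T.$$

Every efficient point of $P_*$ has $y=3\varepsilon$ and satisfies (1.5) with $u=0$. Each $P_\tau$ has $\nu=0$ and is $M$-conditioned, by Lemma 4.1. By (4.1), a point of $P_*\setminus P_\tau$ has $\|t-\tau\|<\rho$. The sets $P_*\setminus P_\tau$ are thus pairwise disjoint.

If the answer to a call on $P_*$ lies in $P_\tau$, it is also the answer on $P_\tau$. Hence, for fixed random choices, the run on $P_\tau$ is identical with the run on $P_*$ for all but at most $q$ points $\tau$. For some $\tau$, the two runs therefore differ with probability at most $q/|T|$. No number is within $\varepsilon$ of both 0 and $3\varepsilon$, so $2/3+2/3-q/|T|\le1$. ∎

## 5. Lower bounds for arbitrary algorithms

We now let a Boolean formula decide which vertices of $Z(T)$ are lowered. Polytopes whose projections have exponentially many vertices on a parabola are a known tool in hardness proofs [17]. We use the cube of Klee and Minty [14], whose large projections are studied in [10]. Its parameter is taken close to $1/2$, so that the $2^h$ vertices project to points about $2^{-h}$ apart. This spacing is what gives the exact exponent.

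For $h\ge1$, let $\theta=h/(2h+1)$, so that $1-2\theta=1/(2h+1)$. Let $Q_h\subset R^h$ be defined by

$$\alpha_j^0(\xi)=\xi_j-\theta\xi_{j-1}\ge0,\qquad\alpha_j^1(\xi)=1-\theta\xi_{j-1}-\xi_j\ge0,\qquad j=1,\dots,h,$$

where $\xi_0=0$. By induction, $Q_h\subseteq[0,1]^h$, and hence

$$1-2\theta\le\alpha_j^0+\alpha_j^1\le1\quad\text{on } Q_h. \tag{5.1}$$

The vertices of $Q_h$ are therefore the points $v(\beta)$, $\beta\in\{0,1\}^h$, determined by $\alpha_j^{\beta_j}=0$ for all $j$.

Let $j$ be the last index at which $\beta$ and $\beta'$ differ. One of $v_j(\beta)$ and $v_j(\beta')$ is at most $\theta$, and the other is at least $1-\theta$. Each later coordinate multiplies their distance by $\theta$. Thus

$$|v_h(\beta)-v_h(\beta')|\ge\gamma:=\theta^h(1-2\theta)\qquad(\beta\ne\beta'). \tag{5.2}$$

At a vertex $v$, the equation $\alpha_j^0\alpha_j^1=0$ reads $v_j^2=\alpha_j^0(v)+\theta^2v_{j-1}^2$. It follows that the linear function

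$$\pi(\xi)=\sum_{j=1}^h\theta^{2(h-j)}\alpha_j^0(\xi)$$

satisfies $\pi(v)=v_h^2$ at every vertex.

Let $F$ be a formula in conjunctive normal form with $m\ge1$ nonempty clauses and $rh$ variables $\beta_{ij}$, where $1\le i\le r$ and $1\le j\le h$. Let $Q$ be the product of $r$ copies of $Q_h$, with points $\xi=(\xi^1,\dots,\xi^r)$. Its vertices correspond to the truth assignments. Put

$$t_i=\xi^i_h,\qquad s=1-\frac1r\sum_{i=1}^r\pi(\xi^i).$$

The map $\xi\mapsto(t,s)$ takes $Q$ onto $Z(T)$, where $T$ is the set of values of $t$ at the vertices.

The *slack* of the literal "$\beta_{ij}=b$" is $\alpha_j^b(\xi^i)$. By (5.1), its value at a vertex is 0 if the literal is true and lies in $[1-2\theta,1]$ if it is false. Introduce a variable $\zeta_K$ for each clause $K$, and one further variable $y$. Define $P$ by $\xi\in Q$ and

$$0\le\zeta_K\le\text{the slack of each literal of } K, \tag{5.3}$$

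$$0\le y\le1,\qquad y\le(2h+1)\sum_K\zeta_K. \tag{5.4}$$

For a parameter $0<\omega\le1$, take the $r+2$ criteria $t_1,\dots,t_r,s,\omega y$. This instance is normalized, and it is constructed in polynomial time. Put

$$R=9(2h+1)^3mr\,4^h.$$

**Proposition 5.1:** *If $F$ is unsatisfiable, then every $\xi\in Q$ extends to a point of $P$ with $y=1$, and $\nu=\omega$. If $F$ is satisfied at a vertex with $t=\tau$, then*

$$y\le(R/3)\,\ell_\tau(t,s)\quad\text{on } P, \tag{5.5}$$

*and $\nu=0$. In both cases the instance is $\omega R$-conditioned.*

**Proof:** At a vertex violating a clause $K$, we may take $\zeta_K=1-2\theta$, the other clause variables zero, and $y=1$. If $F$ is unsatisfiable, every vertex extends in this way. By convexity, so does every point of $Q$. All efficient points then have $y=1$ and satisfy (1.5) with $u=0$.

Now let the vertex $v$ satisfy $F$, and take $(\xi,\zeta,y)\in P$. Write $\xi$ as a convex combination of vertices, and let $\lambda$ be the total weight of the vertices other than $v$. Each clause has a literal whose slack vanishes at $v$, and that slack is at most $\lambda$ at $\xi$. Hence

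$$y\le(2h+1)m\lambda.$$

On the other hand, $\ell_\tau$ is affine. By (4.1) and (5.2), it is at least $\gamma^2/r$ at the other vertices, so $\ell_\tau(t,s)\ge\lambda\gamma^2/r$. Finally,

$$\gamma^{-2}=(2h+1)^2\,4^h\Big(1+\frac1{2h}\Big)^{2h}<3(2h+1)^2\,4^h.$$

These three inequalities give (5.5). Since $(v,0,0)\in P$, Lemma 4.1 applies with $H=\omega R/3$. ∎

**Corollary 5.1:** *For normalized instances with three criteria, it is strongly NP-hard to distinguish $\nu=1$ from $\nu=0$. This holds even if the payoff table estimate is known to be 1.*

**Proof:** Take $r=\omega=1$. Compute $\pi$ with auxiliary variables $\pi_0=0$ and $\pi_j=\alpha_j^0+\theta^2\pi_{j-1}$. All data then have polynomially bounded numerators and denominators.

Each of $t$ and $s$ is maximized on $Q$ at a single vertex. The two corresponding assignments can be tested beforehand, so we may assume that they violate $F$. Every efficient maximizer of a single criterion then has $y=1$. ∎

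SETH [12] implies that, for every $\kappa>0$, satisfiability of formulas in conjunctive normal form with $N$ variables cannot be decided in time $2^{(1-\kappa)N}$ times a polynomial in their length.

**Corollary 5.2:** *Assume SETH, and fix $r\ge1$ and $0<\kappa<r/2$. Up to factors polynomial in the input size, no algorithm*

*(a) finds $\nu$ within $\varepsilon$ for $M$-conditioned instances with $r+2$ criteria in time $(M/\varepsilon)^{r/2-\kappa}$, even if only $\varepsilon=1/3$, or only $M=1$, is allowed;*

*(b) finds a point as in Proposition 3.2 in time $(1/\eta)^{r/2-\kappa}$;*

*(c) finds a point as in Corollary 3.2 in time $(1/\eta)^{r/2-\kappa}$, even for $\Lambda=1$.*

**Proof:** Given $F$ with $N$ variables, put $h=\lceil N/r\rceil$ and add unused variables. Up to polynomial factors, $R^{r/2-\kappa}$ is $2^{(1-2\kappa/r)N}$. It therefore suffices to decide $F$ with $M/\varepsilon$ or $1/\eta$ equal to a constant multiple of $R$.

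(a) Apply Proposition 5.1 with $M=\omega R$ and $\varepsilon=\omega/3$. The choice $\omega=1$ gives $\varepsilon=1/3$, and the choice $\omega=1/R$ gives $M=1$.

(b) On the same polytope, put $\sigma=s+y/R$. Take the normalized criteria

$$f_0=\sigma/2,\qquad f_i=(3t_i+\sigma)/5\quad(i=1,\dots,r),$$

the objective $-y$, and $\eta=1/(6R)$.

If $F$ is unsatisfiable, a point with $y=0$ can be improved by at least $1/(5R)$ in every criterion. It is thus not $\eta$-efficient.

If $F$ is satisfied at a vertex with $t=\tau$, then (5.5) gives

$$\sigma+2\tau^Tt/r\le1+\|\tau\|^2/r-\tfrac23\ell_\tau(t,s).$$

The left side is a nonnegative combination of $f_0,\dots,f_r$, since $\sum_i2\tau_i/(3r)<1$. Its maximizers are the points with $\ell_\tau=0$. They all have $y=0$ and the same criterion values, so they are efficient. Hence the returned point has $y=0$ if and only if $F$ is satisfiable.

(c) We reduce the task in (b) to this one. The leader chooses $x^1\in[0,1]^r$ and keeps the objective of (b). The follower chooses $x\in P$ and maximizes $\psi\ge0$ subject to

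$$3\psi\le1+f_0(x),\qquad3\psi\le2+f_i(x)-2x^1_i\quad(i=1,\dots,r).$$

Here $\psi\in[0,1]$. The value function extends to a concave function on $R^r$ whose slopes in each variable are at most $2/3$ in absolute value, so $\Lambda=1$ is admissible. Every efficient $x$ is part of an optimal response to $x^1_i=(1+f_i(x)-f_0(x))/2$. The optimal value of the bilevel problem is therefore at least that of (b). Finally, a response within $\eta/3$ of the follower's optimum has an $\eta$-efficient $x$. ∎

By Corollary 3.1, the nadir problem can be approximated in polynomial time when $k$ is fixed and $M/\varepsilon$ is polynomially bounded. Corollary 5.1 shows that fixing $k$ alone does not suffice, unless P = NP. Fixing $M$ and $\varepsilon$ alone does not suffice either.

**Proposition 5.2:** *There is an absolute constant $\varepsilon_0>0$ such that, when $k$ is part of the input, finding $\nu$ within $\varepsilon_0$ is NP-hard for 1-conditioned instances.*

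**Proof:** Consider formulas with $r$ variables in which every clause has three literals and every variable occurs in five clauses, so that $m=5r/3$. By [8], there is a rational $\delta\in(0,1)$ for which it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least $\delta m$ clauses.

Use the construction above with $h=1$, so that $Q=[0,1]^r$. Replace the last constraint of (5.4) by $y\le\sum_K\zeta_K/(\delta m)$, and put $\omega=\delta/9$.

If every assignment violates at least $\delta m$ clauses, every vertex extends to a point with $y=1$. As before, $\nu=\omega$, and (1.5) holds with $u=0$.

If $\tau\in\{0,1\}^r$ is a satisfying assignment, then $\ell_\tau=\|\xi-\tau\|_1/r$. Choosing a true literal in each clause gives $\sum_K\zeta_K\le5\|\xi-\tau\|_1$. Thus $\omega y\le\ell_\tau/3$. By Lemma 4.1, $\nu=0$ and the instance is 1-conditioned. We may take $\varepsilon_0=\omega/3$. ∎
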